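# On Approximating Probabilistic Explanations for Monotone Decision Trees: An NP-Intermediate Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-sufficient reason is a set of features whose values reproduce a classifier's decision with probability at least $\delta$ when the other features are random. On decision trees, the minimum size of such an explanation is hard to compute, and even to approximate. Arenas et al. asked whether hardness persists on monotone decision trees. We answer this question and show that the approximation problem has an unusual complexity. For a monotone tree with $s$ leaves and a constant $\varepsilon>0$, we compute a $(\delta-\varepsilon)$-sufficient reason at most $1+\varepsilon$ times as large as a minimum $\delta$-sufficient reason in time
$$\exp\left(2^{(\log s)^{1/2+o(1)}}\right).$$
Under the Exponential Time Hypothesis, the exponent $1/2$ is optimal, even for ratio $(\log s)^{1-\eta}$ with any fixed $\eta>0$. Under this hypothesis the problem is therefore neither NP-hard nor solvable in quasi-polynomial time. We also locate both borders of this regime. Ratio $O(\log s)$ is achievable in polynomial time, while a slack $\varepsilon$ of order $1/\sqrt{\log s}$ makes the problem NP-hard for every fixed $\delta<1$. Our main tool is a general covering theorem for functions obtained by averaging local data over random subcubes.

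## 1 Introduction

**Context.** Formal explainability seeks explanations whose quality can be proved. One of its central notions is the *$\delta$-sufficient reason*, or $\delta$-SR (Wäldchen et al., 2021; Izza et al., 2021). This is a part of the input that leads to the observed decision with probability at least $\delta$. Since people have to read these explanations, one wants them to be as small as possible.

On decision trees, this goal is out of reach in general. Finding a minimum $\delta$-SR is NP-hard for $\delta=1$ (Barceló et al., 2020) and for every other fixed $\delta$ (Arenas et al., 2022). Kozachinskiy (2023) showed that approximation does not help. Unless SAT has quasi-polynomial algorithms, one cannot efficiently distinguish trees on $n$ features that have a $(1-\varepsilon)$-SR of size $n^\varepsilon$ from those with no $\varepsilon$-SR of size below $n-n^\varepsilon$.

The known positive results change either the model or the guarantee. Subercaseaux et al. (2025) handle linear models by allowing a small slack in $\delta$. Blanc et al. (2021) compare with the average certificate size, and succeed on most instances. Bounia and Koriche (2023) obtain error bounds that depend on a curvature parameter. Bassan et al. (2026) approximate global explanations.

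**Problem.** Monotonicity is a standard requirement on classifiers: a higher income, for example, should never cause a loan to be denied. Arenas et al. (2022) showed that it makes inclusion-minimal $\delta$-SRs easy to find. They asked whether *minimum* $\delta$-SRs remain hard on monotone trees for every fixed $\delta$. More broadly, they asked which relaxed guarantees restore tractability. Their reduction and Kozachinskiy's both use non-monotone trees.

We study *$(\alpha,\varepsilon)$-approximations*, that is, $(\delta-\varepsilon)$-SRs at most $\alpha$ times as large as a minimum $\delta$-SR.

**Our results.** Let $s$ be the number of leaves of a monotone tree, and fix $\delta\in(0,1)$.

1. Our main result is an approximation scheme that runs in time $\exp(2^{(\log s)^{1/2+o(1)}})$ for all constants $\alpha>1$ and $\varepsilon>0$ (Theorem 3). Under the Exponential Time Hypothesis (ETH), the exponent $1/2$ is optimal for every constant $\varepsilon<\delta$ and every ratio up to $(\log s)^{1-\eta}$ (Theorem 2).

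   The problem is thus NP-hard under quasi-polynomial reductions but, assuming ETH, not under polynomial ones. Familiar problems that are intermediate under ETH, such as approximating free games (Aaronson et al., 2014), have quasi-polynomial complexity. This one lies above every quasi-polynomial and below $2^{s^c}$ for every $c>0$.

2. We determine where this behavior ends. Ratio $(\log s)/(2\varepsilon)$ is achievable in polynomial time (Theorem 5). A slack of $c/\sqrt{\log s}$, for small $c$, makes every constant ratio NP-hard (Theorem 1). In particular, the exact problem is NP-hard for every fixed $\delta<1$. For $\delta=1$ it is polynomial (Proposition 1). This answers the question of Arenas et al.

3. The approximation scheme rests on a covering theorem that does not mention trees (Theorem 4). Suppose that every subcube of the hypercube picks a function from an arbitrary short list, and that these functions are averaged over random subcubes. We show that the average always has a short approximate description, even if the choices are mutually inconsistent.

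The quantity $2^{\sqrt{\log s}}$ has appeared before. Monotone trees have total influence at most $\sqrt{\log s}$ (O'Donnell and Servedio, 2007), so they are close to functions of $2^{O(\sqrt{\log s})}$ features (Friedgut, 1998). Kane (2012) showed that this is tight, and our lower bound adapts his construction. These results do not give the upper bound. An optimal explanation may consist of polynomially many features of negligible influence, and fixing them conditions on an event of exponentially small probability.

**Organization of the paper.** Sections 2 and 3 give the notation and define the problems. Section 4 states the main results and sketches their proofs. Section 5 treats the polynomial cases, and Section 6 lists open questions. The appendix contains the full proofs for Section 4.

## 2 Background

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. We identify an instance in $\{0,1\}^n$ with its set of ones. A *$\pi$-random* subset contains each element independently with probability $\pi$.

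A *decision tree* $T$ queries one feature at each internal node, never repeats a feature on a path, and labels each leaf true or false. When we describe a tree as a query procedure, repeated queries are understood to be removed. We write $s$ for the number of leaves and assume $s\ge4$. Unused features are discarded, so $n<s$.

For a leaf $\ell$, let $\mathrm{One}(\ell)$ and $\mathrm{Zero}(\ell)$ be the sets of features answered 1 and 0 on its path. The tree is *monotone* if $z\subseteq z'$ implies $T(z)\le T(z')$. The following fact is standard.

**Observation 1.** *If $T$ is monotone, $\ell$ is a true leaf and $\ell'$ is a false leaf, then $\mathrm{One}(\ell)\cap\mathrm{Zero}(\ell')\neq\emptyset$.*

Otherwise the positive instance $\mathrm{One}(\ell)$ would be contained in the negative instance $[n]\setminus\mathrm{Zero}(\ell')$.

For $S\subseteq[n]$, let $\mathcal D(S,\pi)$ be the distribution of the leaf reached by $z\cup S$ when $z$ is $\pi$-random. Queries to features outside $S$ are called *free*. The second part of the next lemma is a form of the O'Donnell–Servedio inequality.

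**Lemma 1.** *Under $\mathcal D(S,1/2)$, the expected number of free queries is at most $\log s$. For $0\le\rho\le1/2$, the total variation distance between $\mathcal D(S,1/2)$ and $\mathcal D(S,(1-\rho)/2)$ is at most $\rho\sqrt{\log s}$.*

*Proof.* A reachable leaf with $j$ free queries has probability $2^{-j}$. Hence $\mathbb E[j]$ is the entropy of the leaf, which is at most $\log s$. By the chain rule, the Kullback–Leibler divergence of the first distribution from the second is $\mathbb E[j]\cdot\frac12\ln\frac1{1-\rho^2}\le\rho^2\log s$. Pinsker's inequality gives the claim. ∎

We use only a weak consequence of ETH (Impagliazzo and Paturi, 2001): for some $c_0>0$, satisfiability of 3-CNF formulas of length $\nu$ cannot be decided in time $O(2^{\nu^{c_0}})$.

## 3 Approximate Probabilistic Sufficient Reasons

**Definition 1.** A set $S\subseteq[n]$ is a *$\delta$-SR* for an instance $x$ under $T$ if a uniformly random $z$ that agrees with $x$ on $S$ satisfies $T(z)=T(x)$ with probability at least $\delta$. We write $\mathrm{opt}_\delta$ for the minimum size of a $\delta$-SR.

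From now on $T$ is monotone and numerical parameters are rational. Complementing all features and leaf labels preserves monotonicity, so we assume $T(x)=1$. Let $X$ be the set of ones of $x$. Removing a feature outside $X$ from $S$ cannot lower the probability in Definition 1. We therefore consider only sets $S\subseteq X$, for which this probability is
$$p(S):=\Pr_z[T(z\cup S)=1],\qquad z\text{ uniform}.$$
The function $p$ is nondecreasing, and it can be computed in polynomial time by summing over the leaves.

**Example 1.** Let $T$ compute $z_1\vee(z_2\wedge z_3\wedge z_4)$, and let $X=\{2,3,4\}$. Then $p(S)=\frac12+2^{|S|-4}$, so $\mathrm{opt}_1=3$ and $\mathrm{opt}_{3/4}=2$. The most influential feature is useless in an explanation, because $x_1=0$. It acts only as a source of randomness.

We consider the following problem.

> **PROBLEM:** $(\alpha,\varepsilon)$-Approx-Minimum-SR
>
> **INPUT:** A monotone decision tree $T$, an instance $x$, and $\delta\in(0,1]$
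>
> **OUTPUT:** A $(\delta-\varepsilon)$-SR of size at most $\alpha\cdot\mathrm{opt}_\delta$

Any algorithm for it also solves the following promise problem, whose Yes-instances have polynomial-time verifiable witnesses.

> **PROBLEM:** $(\delta,\alpha,\varepsilon)$-Gap-Minimum-SR
>
> **INPUT:** A monotone decision tree $T$, an instance $x$, and an integer $k$
>
> **OUTPUT:** Yes if $\mathrm{opt}_\delta\le k$, and No if $\mathrm{opt}_{\delta-\varepsilon}>\alpha k$

## 4 The Complexity of Approximation on Monotone Decision Trees

When the slack is small, the problem is NP-hard.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\alpha\ge1$. Then $(\delta,\alpha,\varepsilon)$-Gap-Minimum-SR is NP-hard for*
$$\varepsilon=\frac{\min(\delta,1-\delta)}{20\sqrt{\log s}}.$$
*In particular, computing a minimum $\delta$-SR for a monotone decision tree is NP-hard.*

For constant slack we obtain a weaker lower bound, which turns out to be essentially tight.

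**Theorem 2.** *Assume ETH, and fix $0<\varepsilon<\delta<1$.*

*(a) For every $\alpha\ge1$ there is $c>0$ such that $(\delta,\alpha,\varepsilon)$-Gap-Minimum-SR cannot be solved in time $\exp(2^{c\sqrt{\log s}})$.*

*(b) For every $\eta\in(0,1/2)$, the problem with $\alpha=(\log s)^{1-\eta}$ cannot be solved in time $\exp(2^{(\log s)^{1/2-\eta}})$.*

*Proof sketch for Theorems 1 and 2.* We turn a formula into $N$ monotone tests, most of which can be passed by a small set exactly when the formula is satisfiable. The tree selects a test at random, using features outside $X$. The difficulty is to make this selection monotone. The middle layer of a cube does it with $O(\log N)$ features, but has probability only $\Theta(1/\sqrt{\log N})$. A derandomized version of Kane's construction achieves constant probability with $O(\log^2N)$ features. ∎

One might expect a better reduction to remove this quadratic loss. Our main theorem shows that, under ETH, none can.

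**Theorem 3.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1)$, solves $(1+\varepsilon,\varepsilon)$-Approx-Minimum-SR in time*
$$\exp\left(2^{O\left(\varepsilon^{-1}\sqrt{\log s}\;\log^2(\varepsilon^{-1}\log s)\right)}\right),$$
*up to a factor polynomial in the input length.*

**Corollary 1.** *Assume ETH, and fix $0<\varepsilon<\delta<1$ and $\alpha>1$. Then $(\delta,\alpha,\varepsilon)$-Gap-Minimum-SR is not solvable in quasi-polynomial time, and it is not NP-hard, even under Turing reductions.*

*Proof.* The first claim follows from Theorem 2(a). For the second, apply Theorem 3 with parameter $\min(\varepsilon,\alpha-1)$. A polynomial-time reduction from 3-SAT would then decide 3-SAT in time $2^{\nu^{o(1)}}$. ∎

The same argument excludes NP-hardness whenever $\varepsilon=\omega((\log\log s)^2/\sqrt{\log s})$ and $\alpha>1$ is constant. So the slack in Theorem 1 is nearly optimal too.

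*Proof sketch for Theorem 3.* Let $S^\star$ be optimal. When $z\cup S^\star$ reaches a true leaf, the path shows which features of $S^\star$ are used for $z$. Guessing this leaf for every $z$ is too expensive, so we first smooth the information. Delete each element of $z$ with probability $\rho\approx\varepsilon/\sqrt{\log s}$, which costs little by Lemma 1. Let $q_z(i)$ be the probability that feature $i\notin z$ is then used.

The algorithm maintains predictions about the vectors $q_z$. A maximum-flow computation either turns these predictions into a solution, or selects features $\sigma(z)$ on which noticeably many of them are wrong. To correct them, it suffices to guess the function $z\mapsto q_z(\sigma(z))$ approximately. After the features are hashed to polylogarithmically many coordinates, the next theorem shows that this guess is short. ∎

For $w\in\{0,1\}^M$ and $B\subseteq[M]$, let $Q(w,B)$ be the subcube of points that agree with $w$ outside $B$. Fix a finite set $\mathcal L$ and a function $\varphi:\{0,1\}^M\times\mathcal L\to\{0,1\}$. A *labeling* $\lambda$ assigns an element of $\mathcal L$ to each subcube. Its *average* is
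$$q_\lambda(w):=\mathbb E_B\big[\varphi\big(w,\lambda(Q(w,B))\big)\big],\qquad B\text{ a }\rho\text{-random subset of }[M].$$
We write $\|f\|$ for the mean of $|f|$ over its domain.

**Theorem 4.** *Let $M\ge2$, $|\mathcal L|\le2^M$ and $\eta\in(0,1)$. Let $\rho=9/t$, where $t\ge16$ is a power of two. There is $K=M^{O(t\log(t/\eta))}$ such that, given $\varphi$, one can compute in time $2^K$ a list of at most $2^K$ functions $\{0,1\}^M\to[0,1]$ with the following property. For every labeling $\lambda$, some function $\psi$ in the list satisfies $\|\psi-q_\lambda\|\le\eta$.*

For constant $\rho$ and $\eta$, the average is thus described by $\mathrm{poly}(M)$ bits, although the labeling makes $3^M$ unrelated choices.

The closest result we know is the restriction inverse theorem of Bhangale, Khot and Minzer (2023). It describes the functions whose random restrictions correlate with product functions. Theorem 4 allows arbitrary local functions $\varphi(\cdot,\ell)$, and it gives a short global list in place of an explicit structure.

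*Proof sketch.* By polynomial extrapolation, on a random subcube with a $1/t$ fraction of free coordinates, $q_\lambda$ is very close to a member of a short list. We partition the coordinates into $t$ such sets and merge their lists in pairs. Each of the $\log t$ rounds roughly squares the description length and doubles the total error. The extrapolation is accurate enough to absorb these doublings. ∎

## 5 Tractable Cases

### 5.1 Full confidence

**Proposition 1.** *A minimum $1$-SR for a monotone decision tree can be computed in polynomial time.*

*Proof.* A set $S\subseteq X$ is a $1$-SR exactly when $T(S)=1$. In that case $S$ reaches a true leaf $\ell$, and $\mathrm{One}(\ell)\subseteq S$ is also a $1$-SR. So it suffices to return a smallest set $\mathrm{One}(\ell)$ contained in $X$, over all true leaves $\ell$. ∎

Remark 1 of Arenas et al. (2022, arXiv version) states that the hardness proof for $\delta=1$ uses only monotone trees. Proposition 1 shows that this cannot be so unless $\mathrm P=\mathrm{NP}$.

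### 5.2 Logarithmic ratio

The next algorithm uses the primal-dual method of Bar-Yehuda and Even (1981). By Theorem 2(b), its ratio is optimal under ETH up to a factor $(\log s)^{o(1)}$.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, the problem $\big(\frac{\log s}{2\varepsilon},\varepsilon\big)$-Approx-Minimum-SR can be solved in polynomial time.*

*Proof.* Start with $R=\emptyset$, and give each feature of $X$ charge 0. While $p(R)<\delta-\varepsilon$, proceed as follows. Let $y_i$ be the probability that the path of $z\cup R$ queries $i$ and receives answer 0. Raise the charge of each $i\in X\setminus R$ at rate $y_i$ until some charge equals 1, and add that feature to $R$.

Let $S^\star$ be a minimum $\delta$-SR. The instances $z\cup R$ and $z\cup R\cup S^\star$ reach the same leaf unless the first receives answer 0 on a feature of $S^\star$. Hence
$$\sum_{i\in S^\star\setminus R}y_i\ \ge\ p(R\cup S^\star)-p(R)\ >\ \varepsilon.$$
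So each iteration is well defined. Since the total charge on $S^\star$ never exceeds $|S^\star|$, the charges rise for at most $|S^\star|/\varepsilon$ units of time.

Each free query is answered 0 with probability $1/2$, so Lemma 1 gives $\sum_iy_i\le\frac12\log s$. The final size of $R$ is at most the total charge, and thus at most $|S^\star|(\log s)/(2\varepsilon)$.

There are at most $n$ iterations. Each multiplies the common denominator of the charges by at most $2^n$, so the running time is polynomial. ∎

## 6 Conclusions and Future Work

Monotonicity makes small probabilistic explanations much easier to approximate on decision trees. With constant slack, polynomial time suffices for a logarithmic ratio. Under ETH, all ratios from $1+\varepsilon$ to $(\log s)^{1-\eta}$ share essentially the same intermediate complexity. Theorem 3 serves to classify the problem and is not meant as a practical algorithm. Several questions remain.

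1. Can the factor $(\log\log s)^2$ between the top exponents of Theorems 2(a) and 3 be removed?
2. Does Theorem 3 hold with ratio exactly 1?
3. What happens for monotone free binary decision diagrams, or for correlated features?

# Appendix

**Organization.** Appendix A proves the two lower bounds. Appendix B derives the approximation scheme from the covering theorem, which is proved in Appendix C. Auxiliary notation is local to each appendix.

## A Proofs of Theorems 1 and 2

### A.1 From formulas to monotone tests

We use the following consequence of Chan (2016). It also follows from Theorem 1.4 of Minzer and Zheng (2025).

**Fact 1.** *For every $r\ge4$ there are arbitrarily large integers $\Sigma$ with the following property. A 3-CNF formula can be mapped in polynomial time to a list of constraints, each on at most $r$ variables ranging over $[\Sigma]$, such that:*

- *if the formula is satisfiable, some assignment satisfies at least a $0.9$ fraction of the constraints;*
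- *otherwise, every assignment satisfies at most a $\Sigma^{3-r}$ fraction.*

Fix such $r$ and $\Sigma$, and put
$$W=r\Sigma,\qquad\Gamma=\left\lfloor\frac{\Sigma^{1-3/r}}{60r}\right\rfloor,\qquad\kappa=\frac1{10W}.$$
We take $\Sigma$ large enough that $\Gamma\ge1$. Let $H$ be the least odd integer above $6\ln(10W)$. The length of the formula is $\nu$, and hidden constants may depend on all fixed parameters.

A *test* over a set $V$ is a monotone function $\tau:2^V\to\{0,1\}$. Its *width* is the number of elements on which it depends.

**Lemma 2.** *In polynomial time one can map a formula to a set $V$, an integer $k_0\ge1$, and an explicitly listed distribution over tests of width at most $W$, such that:*

- *if the formula is satisfiable, some set of size $k_0$ is accepted with probability at least $0.9$;*
- *otherwise, every set of size at most $\Gamma k_0$ is accepted with probability at most $0.1$.*

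*Proof.* Apply Fact 1, obtaining $m_0$ constraints. Give each variable one *copy* for every constraint in which it occurs. Let $k_0\le rm_0$ be the total number of copies, and let $V$ consist of all pairs of a copy and a value in $[\Sigma]$. A set $S\subseteq V$ gives each copy a list of values.

The test draws a uniform constraint and, independently for each of its variables, a uniform copy. It accepts if the constraint can be satisfied with values from the lists of these copies. There are at most $m_0^{r+1}$ tests, each of width at most $W$. In the satisfiable case, give every copy the value of its variable in a good assignment.

Now let the formula be unsatisfiable, and suppose that $S$ has size at most $\Gamma k_0$ and is accepted with probability $a$. Each copy is drawn with probability $1/m_0$, so the drawn lists have expected total length $|S|/m_0\le r\Gamma$. By Markov's inequality, with probability at least $a-0.05$ the test accepts and all drawn lists have length at most $20r\Gamma$.

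For each variable independently, choose a uniform copy and a uniform value from its list, or any value if the list is empty. In expectation, this assignment satisfies at least an $(a-0.05)(20r\Gamma)^{-r}$ fraction of the constraints. Therefore
$$a\le0.05+\Sigma^{3-r}(20r\Gamma)^r\le0.05+3^{-r}\le0.1.\qquad∎$$

We amplify the gap by self-composition, reusing randomness so that the number of tests stays small. Write $W_u=(HW)^u$.

**Lemma 3.** *Given a formula and $u\ge1$, one can construct $\nu^{O(u)}$ data features, an integer $k=\nu^{O(u)}$, and a distribution over $N=\nu^{O(H^u)}$ tests on these features. Each test is a decision tree with $2^{O(W_u\log W_u)}$ leaves, and the construction takes time polynomial in these bounds. Moreover:*

- *if the formula is satisfiable, some $S$ of size $k$ has $\Pr_\tau[\tau(S)=1]\ge1-\kappa$;*
- *otherwise, every $S$ with $|S|<\Gamma^uk/2$ has $\Pr_{\tau,z}[\tau(z\cup S)=1]\le2\kappa$, where $z$ is uniform.*

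*Proof.* We define a random test of *level* $u$ over $V^u$. At level 0 the ground set has one element, and the test checks that it is present.

For $u\ge1$ and $S\subseteq V^u$, let $S_v=\{y:(v,y)\in S\}$. One *trial* independently draws a test $\tau$ from Lemma 2 and a single test $\tau'$ of level $u-1$, and outputs
$$\tau(\{v:\tau'(S_v)=1\}).$$
The test of level $u$ is the majority of $H$ independent trials. It is monotone and has width at most $W_u$. If Lemma 2 gives $N_*$ tests, the number $N_u$ of tests of level $u$ satisfies $N_u\le(N_*N_{u-1})^H$. Thus $\log N_u\le2H^u\log N_*$.

We prove two claims by induction on $u$. In the satisfiable case, the $u$-th Cartesian power of the good set is accepted with probability at least $1-\kappa$. In the unsatisfiable case, every set of size less than $(\Gamma k_0)^u$ is accepted with probability at most $\kappa$. Both are clear for $u=0$.

In the satisfiable case, a union bound over the elements on which $\tau$ depends shows that a trial rejects with probability at most $0.1+W\kappa=0.2$.

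In the unsatisfiable case, the set $U=\{v:|S_v|\ge(\Gamma k_0)^{u-1}\}$ has fewer than $\Gamma k_0$ elements. A trial accepts only if $\tau(U)=1$, or if $\tau'(S_v)=1$ for some $v\notin U$ on which $\tau$ depends. This again has probability at most $0.2$.

In both cases, Hoeffding's inequality bounds the error of the majority by $\exp(-0.18H)\le\kappa$. This proves the claims.

Finally, let $b=\lceil\log(W_u/\kappa)\rceil$. Replace each element of $V^u$ by a conjunction of $2b$ data features of its own, and set $k=2bk_0^u$. A test can be evaluated one conjunction at a time, by a tree with at most $(2b+1)^{W_u}$ leaves. The satisfiable case is immediate.

If $|S|<\Gamma^uk/2$, then fewer than $(\Gamma k_0)^u$ conjunctions have $b$ or more features in $S$. Every other conjunction is true on $z\cup S$ with probability at most $2^{-b}$. In the unsatisfiable case, the test therefore accepts with probability at most $\kappa+W_u2^{-b}\le2\kappa$. ∎

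Given any index set of size at least $N/\kappa$, we can assign a test to each index by rounding the probabilities. A uniform index then yields a distribution within total variation distance $\kappa$ of the original one. The two bounds of Lemma 3 become $1-2\kappa$ and $3\kappa$.

### A.2 Proof of Theorem 1

Take $r=4$ and $u=1$, with $\Sigma$ so large that $\Gamma>2\alpha$ and $\kappa\le1/12$. Let $j=O(\log\nu)$ be least with $\binom{2j}j\ge N/\kappa$, and assign tests to the strings of length $2j$ with exactly $j$ ones. These strings have total probability $\mu=\binom{2j}j4^{-j}\ge1/(2\sqrt j)$.

Let $G$ read $2j$ new *address features*. It outputs 1 if they contain more than $j$ ones, outputs 0 if they contain fewer, and otherwise runs the assigned test. This function is monotone, because distinct strings with $j$ ones are incomparable.

For $S$ containing no address feature, let $p_G(S)=\Pr_z[G(z\cup S)=1]$. In the satisfiable case, some $S$ of size $k$ has $p_G(S)\ge\frac12+\frac\mu4$. In the unsatisfiable case, every $S$ of size at most $\alpha k$ has $p_G(S)\le\frac12-\frac\mu4$.

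It remains to move the threshold from $1/2$ to $\delta$. Put $\Delta=\min(\delta,1-\delta)$, and let $L$ be least with $2^{-L}\le\Delta\mu/24$. Read $L$ further address features as a binary fraction $y\in[0,1)$. Let $E$ be a conjunction of $\lceil\alpha k\rceil+L$ new features, and define
$$T=\big[y\ge1-\delta+\tfrac\Delta2\big]\ \vee\ \Big(\big[y\ge1-\delta-\tfrac\Delta2\big]\wedge G\Big)\ \vee\ E.$$
This function is monotone. Reading all address features first gives a tree of polynomial size with $s\ge4^j$. Let $x$ be 0 on the address features and 1 elsewhere, so that $T(x)=1$.

Consider $S\subseteq X$ with $|S|\le\alpha k$. Then $E$ holds with probability at most $2^{-L}$. Also, the probability that $y$ lies in a given subinterval of $[0,1)$ is within $2^{-L}$ of its length. Hence
$$\Big|p(S)-\delta-\Delta\big(p_G(S)-\tfrac12\big)\Big|\le3\cdot2^{-L}\le\frac{\Delta\mu}8.$$
In the satisfiable case this gives $\mathrm{opt}_\delta\le k$. In the unsatisfiable case, every such $S$ has
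$$p(S)\le\delta-\frac{\Delta\mu}8\le\delta-\frac\Delta{16\sqrt{\log s}}<\delta-\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 2

Following Talagrand (1996) and Kane (2012), we select tests with a family of conjunctions. We use a Reed–Solomon code in place of their random family.

Put $\Delta=\delta-\varepsilon$. Let $c_1$ be the least integer with $(15/16)^{c_1}\le1-\delta$, and let $c_2=\lceil4c_1/\Delta\rceil$ and $L=\lceil\log(4/\Delta)\rceil$. Take $\Sigma$ large enough that $3c_1\kappa\le\Delta/4$, and apply Lemma 3. We choose $r$ and $u$ at the end.

**Selecting tests.** Let $w_0=\lceil\log(N/\kappa)\rceil$ and $a=\lceil\log w_0\rceil+1$. Let $w$ be the least multiple of $a$ that is at least $w_0$. Then $w\le2w_0\le2^a\le4w_0$.

Let $\mathbb F$ be the field with $2^a$ elements, and fix $I\subseteq\mathbb F$ of size $w$. Assign tests to the $2^w$ polynomials over $\mathbb F$ of degree less than $w/a$. A *block* consists of address features indexed by $I\times\mathbb F$. A polynomial $P$ is *active* in the block if the features $(i,P(i))$, for $i\in I$, are all 1.

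Let $Y$ be the number of active polynomials in a uniformly random block. Then $\mathbb E[Y]=1$. Two polynomials that agree on exactly $j$ points of $I$ are both active with probability $2^{j-2w}$. For independent uniform $P$ and $P'$, we thus have
$$\mathbb E[Y^2]=\mathbb E[2^j]=\sum_{U\subseteq I}\Pr[P=P'\text{ on }U]=\sum_{U\subseteq I}2^{-\min(a|U|,w)}\le(1+2^{-a})^w+1<4.$$
By the second moment method, any family containing at least half of the polynomials has an active member with probability at least $(1/2)^2/4=1/16$.

**The tree.** Use $c_1$ disjoint blocks, and a conjunction $E$ of $\Gamma^uk+L$ new features. The function $T$ is 1 when at least one of the following holds:

1. more than $c_2$ pairs of a block and a polynomial are active;
2. the test of some active pair accepts;
3. $E$ is true.

Each condition is monotone. A tree for $T$ reads all address features, then at most $c_2$ tests, and then $E$. Therefore
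$$\log s=O\big(H^{2u}\log^2\nu+W_u\log W_u\big).\tag{1}$$
Again let $x$ be 0 on the address features and 1 elsewhere, so that $T(x)=1$.

If the formula is satisfiable, a set $S$ of size $k$ passes the tests of at least half of the polynomials. Hence $p(S)\ge1-(15/16)^{c_1}\ge\delta$.

If it is unsatisfiable, consider $S\subseteq X$ with $|S|<\Gamma^uk/2$. The address features are uniform and independent of the others. Markov's inequality for the first condition and a union bound for the second give
$$p(S)\le\frac{c_1}{c_2}+3c_1\kappa+2^{-L}\le\frac{3\Delta}4<\delta-\varepsilon.$$
So the reduction is correct for every ratio $\alpha<\Gamma^u/2$.

**Part (a).** Take $r=4$, $u=1$ and $\Gamma>2\alpha$. By (1), $\log s=O(\log^2\nu)$, and the reduction takes quasi-polynomial time. A running time of $\exp(2^{c\sqrt{\log s}})$ is then $\exp(\nu^{O(c)})$, which contradicts ETH for small $c$.

**Part (b).** Take $r>12/\eta$. Since $H=O(\log\Sigma)$, for large $\Sigma$ we have $H\le(HW)^{\eta/4}$ and $\Gamma\ge(HW)^{1-\eta/4}$. Let $u$ be least with $W_u\ge\log^2\nu$, so that $W_u=\Theta(\log^2\nu)$.

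By (1), $\log s=O(W_u^{1+\eta/2})$, and the reduction again takes quasi-polynomial time. Moreover,
$$(\log s)^{1-\eta}=O\big(W_u^{1-\eta/2}\big)=o(\Gamma^u),\qquad(\log s)^{1/2-\eta}=O\big(W_u^{1/2-3\eta/4}\big)=o(\log\nu).$$
An algorithm as in (b) would therefore decide 3-SAT in time $2^{\nu^{o(1)}}$. ∎

## B Proof of Theorem 3

Put $\theta=\varepsilon/10$ and $m=\lceil3\log(s/\theta)\rceil$. Let $M$ be a prime between $m^3/\theta$ and $4m^3/\theta$. Let $t$ be the least power of two with $t\ge9\sqrt{\log s}/\theta$, and put $\rho=9/t$. We also use
$$\gamma=\frac\theta{7m},\qquad J=\left\lceil\frac m{\gamma^2}\right\rceil,\qquad\beta=\frac{\theta^2}{2m},\qquad Z=\left\lceil\frac{2Jm}\beta\right\rceil+1,\qquad\eta=\frac{\gamma\beta}{2Z}.$$

If $p(\emptyset)\ge\delta-\varepsilon$, we return $\emptyset$. Otherwise fix a minimum $\delta$-SR $S^\star\subseteq X$, of size $k\ge1$. We describe a procedure that is given $k$ and makes guesses. The final algorithm tries all values of $k$ and all guesses.

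### B.1 Hashing the features

For a feature $i$, let $f_i$ be the polynomial over $\mathbb F_M$ whose coefficients are the $m$ binary digits of $i$. An *address* is a pair $\omega=(h,w)$ with $h\in\mathbb F_M$ and $w\subseteq\mathbb F_M$. Let $\Omega$ be the set of addresses. Each address defines the instance
$$z(h,w)=\{i\in[n]:f_i(h)\in w\},$$
which is monotone in $w$. Given a set $S$, call a leaf *short* if its path has at most $m$ free queries.

**Lemma 4.** *Let $S\subseteq[n]$ and $\pi\in[1/4,1/2]$. If $h$ is uniform and $w$ is $\pi$-random, then the leaf reached by $z(h,w)\cup S$ is short with probability at least $1-2\theta$. Its distribution is within total variation distance $2\theta$ of $\mathcal D(S,\pi)$.*

*Proof.* Under $\mathcal D(S,\pi)$, the leaves that are not short have total probability at most $s(3/4)^m\le\theta$.

Distinct polynomials $f_i$ agree on fewer than $m$ points. So, except with probability at most $m^3/M\le\theta$ over $h$, the free features of a given short leaf receive distinct hash values. In that case their bits are independent.

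Each short leaf is therefore reached with at least $1-\theta$ times its probability under $\mathcal D(S,\pi)$. The two distributions thus share mass at least $(1-\theta)^2\ge1-2\theta$ on short leaves. Both claims follow. ∎

### B.2 Smoothing the optimal solution

For an address $\omega$ and a leaf $\ell$, define $v_{\omega,\ell}\in\{0,1\}^n$ as follows. If $\ell$ is true, it is the indicator vector of $(\mathrm{One}(\ell)\cap X)\setminus z(\omega)$. If $\ell$ is false, it is zero. The algorithm can compute these vectors.

For $\omega=(h,w)$ and $B\subseteq\mathbb F_M$, let $\ell(\omega,B)$ be the leaf reached by $z(h,w\setminus B)\cup S^\star$. With $B$ being $\rho$-random, define
$$q_\omega=\mathbb E_B\big[v_{\omega,\ell(\omega,B)}\big],\qquad a(\omega)=\Pr_B[\ell(\omega,B)\text{ is true}].$$
These quantities are unknown to the algorithm. From now on, probabilities over $\omega$ are uniform on $\Omega$.

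**Lemma 5.** *The following hold.*

1. *$q_\omega(i)=0$ for every $i\notin S^\star$.*
2. *If $\ell'$ is a false leaf with $\mathrm{Zero}(\ell')\cap z(\omega)=\emptyset$, then $\sum_{i\in\mathrm{Zero}(\ell')}q_\omega(i)\ge a(\omega)$.*
3. *$\Pr_\omega[a(\omega)\ge\theta]\ge\delta-4\theta$.*

*Proof.* For $\ell=\ell(\omega,B)$ we have $\mathrm{One}(\ell)\subseteq z(\omega)\cup S^\star$. This gives the first claim.

If $\ell$ is true, Observation 1 provides a feature $i\in\mathrm{One}(\ell)\cap\mathrm{Zero}(\ell')$. This feature is not in $z(\omega)$, so it lies in $S^\star\subseteq X$, and $v_{\omega,\ell}(i)=1$. Averaging over $B$ gives the second claim.

For uniform $w$, the set $w\setminus B$ is $\frac{1-\rho}2$-random. Lemmas 1 and 4 give
$$\mathbb E[a(\omega)]\ge\delta-\rho\sqrt{\log s}-2\theta\ge\delta-3\theta.$$
Since $\mathbb E[a(\omega)]\le\theta+\Pr[a(\omega)\ge\theta]$, the third claim follows. ∎

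A *selector* is a map $\sigma:\Omega\to[n]$. The next lemma is our only use of the covering theorem.

**Lemma 6.** *Let $K=M^{O(t\log(t/\eta))}$ be as in Theorem 4. Given a selector $\sigma$, one can compute in time $2^{O(KM)}$ a list of at most $2^{KM}$ functions $\psi:\Omega\to[0,1]$, one of which satisfies*
$$\mathbb E_\omega\big|\psi(\omega)-q_\omega(\sigma(\omega))\big|\le\eta.$$

*Proof.* Fix $h$. Let $\mathcal L$ be the set of leaves, so that $|\mathcal L|=s\le2^M$, and put $\varphi(w,\ell)=v_{(h,w),\ell}(\sigma(h,w))$.

Label the subcube $Q(w,B)$ by $\ell((h,w),B)$. This is well defined, because $w\setminus B$ is the least point of the subcube. The average of this labeling is $w\mapsto q_{(h,w)}(\sigma(h,w))$.

The list of Theorem 4 depends only on $\varphi$, which is known. We take all ways of choosing one member of this list for each of the $M$ values of $h$. ∎

### B.3 Finding a solution or a mistake

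A *prediction* is a family of sets $P_\omega\subseteq X$, one for each address. A selector $\sigma$ *exposes a mistake* at $\omega$ if $i=\sigma(\omega)$ satisfies one of the following:

- $i\in P_\omega$ and $q_\omega(i)=0$;
- $i\notin P_\omega$ and $q_\omega(i)\ge7\gamma$.

**Lemma 7.** *Given a prediction and $k$, one can compute in time polynomial in $|\Omega|$ and the input length either*

- *a set $R\subseteq X$ with $|R|\le(1+\theta)k$ and $p(R)\ge\delta-\varepsilon$, or*
- *at most $n|\Omega|+1$ selectors, one of which exposes a mistake on at least a $\beta$ fraction of the addresses.*

*Proof.* Put $c=2k/\theta$ and build the following network. The source has an edge of capacity $c/|\Omega|$ to each address. Each address $\omega$ has an edge of infinite capacity to each feature of $P_\omega$. Each feature of $X$ has an edge of capacity 1 to the sink. Compute a maximum flow, of value $F$.

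*Case 1: $F>(1+\theta)k$.* More than $\theta k$ units of flow pass through features outside $S^\star$. For each $\omega$, place disjoint intervals in $[0,1)$, one for each $i\in P_\omega$, of length $\mathrm{flow}(\omega,i)\,|\Omega|/c$.

For $y\in[0,1)$, let $\sigma_y(\omega)$ be the feature whose interval contains $y$, or feature 1 if there is none. This gives at most $n|\Omega|+1$ distinct selectors when the intervals are placed consecutively from 0. For uniform $y$,
$$\Pr_{y,\omega}\big[\sigma_y(\omega)\in P_\omega\setminus S^\star\big]>\frac{\theta k}c=\frac{\theta^2}2\ge\beta.$$
By Lemma 5(1), one of the selectors is as required.

*Case 2: $F\le(1+\theta)k$.* Let $R$ be the set of features on the source side of a minimum cut. Every address with $P_\omega\not\subseteq R$ lies on the sink side, so
$$|R|+c\Pr_\omega[P_\omega\not\subseteq R]\le F.$$
Hence $|R|\le(1+\theta)k$ and $\Pr_\omega[P_\omega\not\subseteq R]\le\theta$. If $p(R)\ge\delta-\varepsilon$, return $R$.

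Otherwise, let $\ell'_\omega$ be the leaf reached by $z(\omega)\cup R$. By Lemma 4, it is true with probability at most $p(R)+2\theta<\delta-8\theta$, and it fails to be short with probability at most $2\theta$. Together with Lemma 5(3), this shows that a fraction at least
$$(\delta-4\theta)-(\delta-8\theta)-2\theta-\theta=\theta$$
of the addresses satisfy all of the following: $a(\omega)\ge\theta$, the leaf $\ell'_\omega$ is false and short, and $P_\omega\subseteq R$.

For such an address, $\mathrm{Zero}(\ell'_\omega)$ has at most $m$ elements and is disjoint from $z(\omega)\cup R$. By Lemma 5(2), it contains a feature $i$ with $q_\omega(i)\ge\theta/m=7\gamma$. This feature is not in $P_\omega$.

For $j\in[m]$, let $\sigma_j(\omega)$ be the $j$-th element of $\mathrm{Zero}(\ell'_\omega)$, or feature 1 if there is none. One of these $m$ selectors exposes a mistake on at least a $\theta/m\ge\beta$ fraction of the addresses. ∎

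### B.4 The algorithm

We run the halving algorithm (Littlestone, 1988) at all addresses simultaneously.

> **Algorithm 1**
>
> 1. For each $\omega$, let $V_\omega$ be the multiset of the $s^J$ vectors $\frac1J\sum_{j=1}^Jv_{\omega,\ell_j}$, over all sequences of leaves $\ell_1,\dots,\ell_J$.
> 2. Repeat $Z$ times:
>    - (a) Let $P_\omega$ consist of the features $i$ such that more than half of the vectors $v\in V_\omega$ have $v(i)>3\gamma$.
>    - (b) Apply Lemma 7. If it gives a set $R$, return $R$.
>    - (c) Otherwise, guess one of its selectors $\sigma$, and guess a function $\psi$ from the list of Lemma 6.
>    - (d) For each $\omega$, delete from $V_\omega$ every $v$ with $|v(\sigma(\omega))-\psi(\omega)|>2\gamma$.

All the vectors are supported on $X$, so $P_\omega\subseteq X$ as required.

**Lemma 8.** *For $k=|S^\star|$, some sequence of guesses makes Algorithm 1 return a set.*

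*Proof.* For each $\omega$, the initial $V_\omega$ contains a vector $v^\star_\omega$ within $\gamma$ of $q_\omega$ in every coordinate. To see this, sample $J$ independent leaves $\ell(\omega,B)$. By Hoeffding's inequality, their average vector fails with probability at most $2n\exp(-2J\gamma^2)\le2n\exp(-2m)<1$.

In each round, guess the selector promised by Lemma 7 and the function promised by Lemma 6. Suppose that all $Z$ rounds finish without returning a set.

Call $\omega$ *reliable* if $|\psi(\omega)-q_\omega(\sigma(\omega))|\le\gamma$ in every round. By Markov's inequality and a union bound, the fraction of unreliable addresses is at most $Z\eta/\gamma=\beta/2$. At a reliable address, $v^\star_\omega$ is never deleted.

Whenever a mistake is exposed at a reliable address, at least half of $V_\omega$ is deleted. Indeed, let $i=\sigma(\omega)$.

- If $i\in P_\omega$ and $q_\omega(i)=0$, then $\psi(\omega)\le\gamma$. Every surviving vector has $v(i)\le3\gamma$, and fewer than half of the vectors do.
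- If $i\notin P_\omega$ and $q_\omega(i)\ge7\gamma$, then $\psi(\omega)\ge6\gamma$. Every surviving vector has $v(i)\ge4\gamma$, and at most half of the vectors do.

So a reliable address has at most $\log(s^J)\le Jm$ exposed mistakes in total. On the other hand, in each round at least a $\beta/2$ fraction of all addresses are reliable and have an exposed mistake. Hence $Z\beta/2\le Jm$, contradicting the choice of $Z$. ∎

Run Algorithm 1 for every $k\in[n]$ and every sequence of guesses, and output the smallest set returned. Every returned set has been checked to satisfy $p(R)\ge\delta-\varepsilon$. By Lemma 8, one of them has size at most $(1+\theta)\mathrm{opt}_\delta$.

The parameters $M$, $J$, $Z$, $t$ and $1/\eta$ are polynomial in $m/\theta$, and $|\Omega|=M2^M$. The search has depth $Z$ and branching at most $(n|\Omega|+1)2^{KM}$. Its total time is therefore $2^{K\cdot\mathrm{poly}(m/\theta)}$, up to a polynomial factor. Finally,
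$$\log K=O\big(t\log(t/\eta)\log M\big)=O\big(\varepsilon^{-1}\sqrt{\log s}\,\log^2(\varepsilon^{-1}\log s)\big).$$
This proves Theorem 3. ∎

## C Proof of Theorem 4

Put $d=\lceil\log(3t^2/\eta)\rceil$, $\xi=2^{-d}$ and $C=(2M)^{d+1}$.

### C.1 Extrapolation

The first lemma estimates an average over all sets $B$ using only the sets that almost contain a given set $A$. The use of signed weights is in the spirit of the local inverses used in population recovery (Moitra and Saks, 2013).

**Lemma 9.** *For each $A\subseteq[M]$ there are real numbers $c_A(B)$, for $B\subseteq[M]$, such that:*

1. *$c_A(B)=0$ whenever $|A\setminus B|>d$;*
2. *$\sum_B|c_A(B)|\le C$;*
3. *for every $F:2^{[M]}\to[0,1]$, if $A$ is $(1/t)$-random and $\bar F$ is the mean of $F$ on a $\rho$-random set, then*
$$\mathbb E_A\Big|\sum_Bc_A(B)F(B)-\bar F\Big|\le\xi.$$

*Proof.* Let $a_i=1$ for $i\in A$, and $a_i=8/(t-1)$ otherwise. When $A$ is $(1/t)$-random, the $a_i$ are independent with mean $9/t=\rho$, and
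$$\frac{\operatorname{Var}(a_i)}{\rho(1-\rho)}=\frac{t-9}{9(t-1)}\le\frac19.\tag{2}$$
For a complex variable $\zeta$, define
$$p_i(\zeta)=a_i+\zeta(\rho-a_i),\qquad\pi_B(\zeta)=\prod_{i\in B}p_i(\zeta)\prod_{i\notin B}\big(1-p_i(\zeta)\big).$$
Let $c_A(B)$ be the sum of the coefficients of $1,\zeta,\dots,\zeta^d$ in $\pi_B$.

For $i\in A$ we have $1-p_i(\zeta)=(1-\rho)\zeta$. So $\pi_B$ is divisible by $\zeta^{|A\setminus B|}$, which proves the first claim.

Replace the coefficients of each linear factor by their absolute values, and sum over $B$. The result is $\prod_i(1+2|\rho-a_i|\zeta)$, whose coefficient of $\zeta^j$ is at most $(2M)^j$. Summing over $j\le d$ proves the second claim.

For the third, write
$$G_A(\zeta):=\sum_B\pi_B(\zeta)F(B)=\sum_jb_j(A)\,\zeta^j.$$
Then $G_A(1)=\bar F$, and $\sum_Bc_A(B)F(B)=\sum_{j\le d}b_j(A)$.

Now $G_A(\zeta)$ is the multilinear extension of $F$ evaluated at $(p_i(\zeta))_i$, and $p_i(\zeta)-\rho=(1-\zeta)(a_i-\rho)$. The $\rho$-biased Fourier expansion of $F$ therefore gives
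$$G_A(\zeta)=\sum_{U\subseteq[M]}\widehat F(U)\,(1-\zeta)^{|U|}\prod_{i\in U}\frac{a_i-\rho}{\sqrt{\rho(1-\rho)}},\qquad\sum_U\widehat F(U)^2\le1.$$
The variables $a_i-\rho$ are independent and centered, so distinct terms are orthogonal. If $|\zeta|=2$, then $|1-\zeta|\le3$, and (2) yields
$$\mathbb E_A|G_A(\zeta)|^2\le\sum_U\widehat F(U)^2\left(\frac{|1-\zeta|^2}9\right)^{|U|}\le1.$$
Averaging over this circle gives $\sum_j4^j\,\mathbb E_A[b_j(A)^2]\le1$, by Parseval's identity. Thus $\mathbb E_A|b_j(A)|\le2^{-j}$. The expected error is at most $\sum_{j>d}2^{-j}=\xi$. ∎

### C.2 Short lists on small subcubes

An *$A$-cube* is a subcube whose set of free coordinates is $A$. An *$A$-system of cost $D$* assigns to each $A$-cube a nonempty list of at most $2^D$ functions from that cube to $[0,1]$.

Given $q:\{0,1\}^M\to[0,1]$, measure on each $A$-cube the distance in $\|\cdot\|$ from the restriction of $q$ to the nearest listed function. The *error* of the system on $q$ is the average of these distances over all $A$-cubes.

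**Lemma 10.** *From $\varphi$ alone one can construct, for every $A$, an $A$-system of cost $D_0=M^{O(d)}$ with the following property. For every labeling $\lambda$, the expected error on $q_\lambda$ is at most $2\xi$ when $A$ is $(1/t)$-random.*

*Proof.* Let $N=C^2/\xi^2$. The list of an $A$-cube consists of all functions
$$w\mapsto\frac CN\sum_{j=1}^N\sigma_j\,\varphi\big(w,\lambda_j(w|_{U_j})\big),\tag{3}$$
with values truncated to $[0,1]$. Here $\sigma_j\in\{-1,0,1\}$, the set $U_j\subseteq A$ has at most $d$ elements, and $\lambda_j$ is any map $\{0,1\}^{U_j}\to\mathcal L$. The cost is at most $D_0:=N(2+M+2^dM)=M^{O(d)}$.

Fix $\lambda$, and put
$$\varphi_B(w)=\varphi\big(w,\lambda(Q(w,B))\big),\qquad q^A=\sum_Bc_A(B)\varphi_B.$$
Applying Lemma 9 at each point $w$ gives $\mathbb E_A\|q^A-q_\lambda\|\le\xi$.

We sparsify $q^A$ by Maurey's sampling argument. Draw $N$ independent pairs $(\sigma_j,B_j)$. Each equals $(\operatorname{sign}c_A(B),B)$ with probability $|c_A(B)|/C$, and equals $(0,A)$ with the remaining probability. At every point, $\frac CN\sum_j\sigma_j\varphi_{B_j}$ has mean $q^A$ and variance at most $C^2/N=\xi^2$. So some outcome is within distance $\xi$ of $q^A$.

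As $w$ ranges over a fixed $A$-cube, the subcube $Q(w,B_j)$ depends only on the coordinates in $A\setminus B_j$, of which there are at most $d$. On every $A$-cube the outcome therefore has the form (3). Truncation cannot increase its distance from $q_\lambda$. ∎

### C.3 Merging lists

The next step uses exhaustive sampling, as in Arora, Karger and Karpinski (1999).

**Lemma 11.** *Let $A$ and $A'$ be disjoint. From an $A$-system and an $A'$-system of integer cost $D\ge M$, one can construct an $(A\cup A')$-system of cost $2D^2/\xi^2$ with the following property. For every $q$ on which the given systems have errors $e$ and $e'$, the new system has error at most $e+2e'+2\xi$.*

*Proof.* Fix an $(A\cup A')$-cube, and write its points as $(u,v)\in\{0,1\}^A\times\{0,1\}^{A'}$. For each $v$, the first system gives a list $\mathcal F_v$ of functions of $u$. For each $u$, the second gives a list $\mathcal G_u$ of functions of $v$.

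Let $L=D/\xi^2$. For every choice of points $u_1,\dots,u_L$ and functions $g_j\in\mathcal G_{u_j}$, put the following function $\psi$ in the new list. For each $v$, let $\psi(\cdot,v)$ be the first $f\in\mathcal F_v$ that minimizes
$$\frac1L\sum_{j=1}^L|f(u_j)-g_j(v)|.$$
The cost is at most $L(M+D)\le2D^2/\xi^2$.

Now fix $q$. Let $f^\star(\cdot,v)\in\mathcal F_v$ and $g^\star(u,\cdot)\in\mathcal G_u$ be nearest to the corresponding restrictions of $q$. Choose the $u_j$ independently and uniformly, and take $g_j=g^\star(u_j,\cdot)$.

For fixed $v$, consider the at most $2^D$ functions $u\mapsto|f(u)-g^\star(u,v)|$ with $f\in\mathcal F_v$. They take values in $[0,1]$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the largest difference between a sample mean and the corresponding true mean has expectation at most
$$\sqrt{\frac{\ln(2^{D+1})}{2L}}\le\xi.$$
Since $\psi(\cdot,v)$ minimizes the sample mean, averaging over $v$ gives $\mathbb E\|\psi-g^\star\|\le\|f^\star-g^\star\|+2\xi$. By the triangle inequality, some listed $\psi$ satisfies
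$$\|\psi-q\|\le\|f^\star-q\|+2\|g^\star-q\|+2\xi$$
on this cube. Averaging over all $(A\cup A')$-cubes proves the lemma. ∎

### C.4 Completing the proof

Consider an ordered partition of $[M]$ into $t$ possibly empty classes. Start with the systems of Lemma 10 for these classes, and merge them in pairs using Lemma 11. After $\log t$ rounds we have a single list of functions on $\{0,1\}^M$. Output the union of these lists over all $t^M$ partitions.

**Size and time.** We have $D_0\ge M$, and the costs after successive rounds are given by $D_{j+1}=2D_j^2/\xi^2$. The quantity $2D_j/\xi^2$ is thus squared in each round. So the final cost is at most
$$(2D_0/\xi^2)^t=M^{O(dt)}.$$
All lists are built by direct enumeration, and all function values are rationals with denominator $N$. The size of the output and the running time are therefore at most $2^K$, for some $K=M^{O(dt)}=M^{O(t\log(t/\eta))}$.

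**Accuracy.** Fix a labeling $\lambda$. Each class of a uniformly random partition is a $(1/t)$-random set. By Lemma 10, there is a partition for which the errors of the $t$ initial systems on $q_\lambda$ sum to at most $2t\xi$.

For this partition, let $E_j$ be the sum of the errors after $j$ rounds. A round has at most $t/2$ merges, so Lemma 11 gives $E_{j+1}\le2E_j+t\xi$. Hence $E_j+t\xi$ at most doubles in each round, and
$$E_{\log t}\le t\,(E_0+t\xi)\le3t^2\xi\le\eta.$$
The output therefore contains a function within distance $\eta$ of $q_\lambda$. ∎
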